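# Optimal Shadow Variables for Mediation Analysis with a Nonignorable Missing Block of Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auxiliary shadow variable can identify mediation effects when confounders are missing not at random, at an efficiency loss quantified by Shan, Li and Ai (2024). We ask which shadow variable minimizes this loss, among answers to a randomized question that have at most $k$ categories, are $\epsilon$-locally private, or both. We treat one effect at a time, with confounders missing as a single block and an influence function bounded in that block. Every design is weakly dominated by randomized response to random brackets of the complete-data influence function. For yes/no answers, we find an optimal design and its loss in closed form. This design is optimal among all $\epsilon$-private designs when $\epsilon\le\log2$. When the influence function has continuous conditional laws, it is suboptimal for every larger finite $\epsilon$.

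For estimation, we assume that respondents follow the protocol, that the fully observed variables are finite-valued, and that the $d$ missing confounders have positive $\alpha$-Hölder densities on a cube. If $\alpha>d/2$, one yes/no question per respondent attains the closed-form variance, which is the exact local minimax constant over sequential yes/no surveys. If $\alpha<d/2$, no survey with fixed finite $k$ or $\epsilon$ estimates the mediation functional uniformly at the root-$n$ rate.

**Key Words:** Direct and indirect effects; Local differential privacy; Missing not at random; Optimal design; Randomized response.

## 1 Introduction

Mediation analysis requires adjustment for confounders, and respondents often withhold sensitive ones for reasons related to their values. Shan, Li and Ai (2024) study a survey in which about 44% of incomes are missing. They recover the mediation effects from a shadow variable, which is related to the missing confounder but conditionally independent of nonresponse. Their framework allows this variable to be collected externally, and it gives a formula for the variance added by missingness.

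That formula can serve as a design criterion. A person who will not state an income may still answer a coarse or randomized question about it. Which question should be asked? The completeness condition used for identification calls for at least as many categories as the confounder has. We show that a recorded random question needs only two possible answers, and we determine the best such question.

### 1.1 Prior work

The shadow variable literature takes the auxiliary variable as given (d'Haultfœuille, 2010; Shan, Li and Ai, 2024). Li, Miao and Tchetgen Tchetgen (2023) isolate the role of the unbiasedness equation (1) below, and Bücker (2026) studies weak shadow variables.

The ingredients of our designs are classical: randomized response (Warner, 1965), random thresholds (Dalenius and Vitale, 1979), and follow-up brackets (Juster and Smith, 1997). Thresholds with density $g$ give the variance bound $\int F(1-F)/g$ for the mean of a law $F$ (Groeneboom and Wellner, 1992). The allocation $g\propto\sqrt{F(1-F)}$ is familiar in contingent valuation (Duffield and Patterson, 1991). These results compare threshold questions only with one another.

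For general private channels, Rohde and Steinberger (2020) and Duchi and Ruan (2024) determine risks up to constants. Exact constants are known in parametric models, under privacy (Steinberger, 2024; Kalinin and Steinberger, 2025) and under one-bit constraints (Kipnis and Duchi, 2022). Kairouz, Oh and Viswanath (2016) reduce many private design problems to channels with two-level likelihoods.

Unbiased coding has also been studied under worst-case criteria (Ben-Basat, Mitzenmacher and Vargaftik, 2021; Asi, Feldman and Talwar, 2022). Wang et al. (2019) and Li et al. (2020) propose particular sliding-window channels. The value $\log2$ appears in Zhao et al. (2021), where a three-output mechanism tuned for worst-case variance begins to use its third output.

### 1.2 Our contributions

First, we show that bracket questions form a complete class for every category limit and privacy level. The improvement holds at all values of the confounder simultaneously.

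Second, we find the minimal loss over all yes/no designs, and over all private designs when $\epsilon\le\log2$. The threshold $\log2$ is sharp. The proof constructs a perturbation about which every permitted question carries at most unit information. To our knowledge, the complete class theorem and these distribution-specific optimality results are new even for a nonparametric mean.

Third, for a known protocol and the Hölder model of Section 4, we attain the optimal constant without knowing the data law when $\alpha>d/2$. We also rule out the root-$n$ rate when $\alpha<d/2$. Butucea, Rohde and Steinberger (2023) found this smoothness threshold for private quadratic functionals in one dimension and discussed other integral functionals. We adapt their interactive bias correction so that it attains the exact constant as well as the rate.

### 1.3 Organization

Section 2 sets up the design problem, and Section 3 gives the optimal designs. Section 4 treats estimation. Section 5 gives an example, and Section 6 concludes. All proofs are in the supplementary material that follows.

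All spaces are standard Borel. We write $F^{-1}$ and $\operatorname{var}(F)$ for the quantile function and variance of a law $F$. The constant $C$ may change between occurrences.

## 2 Mediation functionals and shadow designs

### 2.1 Basic framework

Let $T$ be a binary treatment, $M$ a mediator, $Y$ an outcome and $X=(X_o,U)$ the confounders. We always observe $V=(T,M,Y,X_o)$, and we observe $U$ when $R=1$. Put $\omega_0(V,U)=1/P(R=1\mid V,U)$.

Let $\gamma_0(m,x)=E(Y\mid T=1,m,x)$ and $\eta_0(x)=E\{\gamma_0(M,x)\mid T=0,x\}$. Under sequential ignorability and positivity, $\theta=E\{Y(1,M(0))\}$ equals $E\eta_0(X)$ (Imai, Keele and Yamamoto, 2010). Its complete-data efficient influence function is $\kappa-\theta$ (Tchetgen Tchetgen and Shpitser, 2012), where

$$
\kappa(V,U)=\eta_0+\frac{1-T}{P(T=0\mid X)}(\gamma_0-\eta_0)+\frac{T\,f(M\mid T=0,X)}{P(T=1\mid X)f(M\mid T=1,X)}(Y-\gamma_0).
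$$

Write $\sigma^2_{\rm full}=\operatorname{var}(\kappa)$. Theorems 1–3 also hold for a natural direct, natural indirect or total effect, with its own influence function and the same proofs.

**Assumption 1.** The function $\omega_0$ is bounded and exceeds one, and $E\sup_u\kappa(V,u)^2<\infty$.

Let $Z$ be an auxiliary shadow variable, so that $Z\perp\!\!\!\perp R\mid V,U$. The representer equation of Shan, Li and Ai (2024, Assumption 5), imposed for all bounded test functions, supplies a function $\nu(V,Z)$ with

$$
E(\nu\mid V,U)=\kappa(V,U).\tag{1}
$$

With one incomplete pattern, their influence function is $\kappa-\theta+(1-R\omega_0)(\nu-\kappa)$. For any square-integrable solution of (1), its variance exceeds $\sigma^2_{\rm full}$ by

$$
E\{\lambda(V,U)(\nu-\kappa)^2\},\tag{2}
$$

where $\lambda=\omega_0-1$. This form applies when the law of $Z$ given $(V,U)$ must be learned from complete cases. If that law is known, one may use $R\kappa+(1-R)\nu-\theta$ instead. The excess variance is then (2) with $\lambda=1-1/\omega_0$. Section 3 covers both weights.

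### 2.2 Designs

A *design* generates $Z=(S,B)$ without reference to $R$. The recorded question $S$ is drawn from a law depending only on $V$. The answer $B$ is drawn from a kernel $Q(\cdot\mid S,V,U)$.

The design belongs to $\mathcal Q(k,\epsilon)$ if $B$ takes at most $k$ values and

$$
Q(A\mid s,v,u)\le e^\epsilon Q(A\mid s,v,u')\quad\text{for all }A,s,v,u,u'.
$$

Here $k\ge2$ and $\epsilon>0$. Setting $k=\infty$ allows any answer space, and setting $\epsilon=\infty$ removes the privacy constraint. At least one of the two is always finite. Put $b=1/(e^\epsilon-1)$, with $b=0$ when $\epsilon=\infty$.

Let $\mathcal L(k,\epsilon)$ be the infimum of (2) over designs in $\mathcal Q(k,\epsilon)$ and solutions of (1).

**Example 1 (Bracket designs).** The question specifies $K-1$ cut points, where $K\le k$ is finite. Let $j^*$ be the number of cut points below $\kappa(V,U)$. The answer has law

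$$
P(B=j\mid S,V,U)=\frac{b+1\{j=j^*\}}{1+Kb},\qquad j=0,\ldots,K-1.\tag{3}
$$

This design belongs to $\mathcal Q(k,\epsilon)$, and the answer is truthful when $b=0$. For $K=2$, the corrected answer $B^*=(1+2b)B-b$ is conditionally unbiased for $j^*$.

## 3 Optimal shadow variables

### 3.1 A complete class

The problem separates over values of $V$. Our first result reduces it to bracket designs, whatever the dimension of $U$.

**Theorem 1.** *Fix $v$, a design in $\mathcal Q(k,\epsilon)$ and a function $\nu(v,Z)$. There are a bracket design in $\mathcal Q(k,\epsilon)$ and a function $\nu'$ of its question and answer such that*

$$
E(\nu'\mid v,u)=\kappa(v,u),\qquad \operatorname{var}(\nu'\mid v,u)\le\operatorname{var}(\nu\mid v,u)
$$

*at every $u$ where $\nu$ has mean $\kappa(v,u)$ and finite variance. The number of brackets is constant or takes two consecutive values.*

### 3.2 The minimal efficiency loss

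Let $P_v(du)\propto\lambda(v,u)P(du\mid V=v)$, and let $F_v$ be the law of $\kappa(v,U)$ under $P_v$. For a law $F$ whose support has endpoints $\kappa_-$ and $\kappa_+$, define

$$
L(p)=\sqrt{(b+p)(b+1-p)},\qquad J(F)=\int_{\kappa_-}^{\kappa_+}L\{F(s)\}\,ds.
$$

Given $V=v$, draw a threshold $S$ from the density $L\{F_v(s)\}/J(F_v)$ on $(\kappa_-,\kappa_+)$. Ask whether $\kappa(v,U)>S$, with the answer randomized as in (3). Writing $\bar\kappa_v$ for the mean of $F_v$, set

$$
\nu^*=\bar\kappa_v+J(F_v)\,\frac{B^*-1+F_v(S)}{L\{F_v(S)\}}.\tag{4}
$$

If $F_v$ is degenerate, set $\nu^*=\bar\kappa_v$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) For every $\epsilon\in(0,\infty]$, the threshold design with (4) attains*

$$
\mathcal L(2,\epsilon)=E\big[\lambda(V,U)\{J(F_V)^2-\operatorname{var}(F_V)\}\big].
$$

*(ii) If $\epsilon\le\log2$, then $\mathcal L(k,\epsilon)=\mathcal L(2,\epsilon)$ for all $2\le k\le\infty$.*

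*(iii) Let $\log2<\epsilon<\infty$. If, with positive probability, $F_V$ has no atom at either endpoint of its support, then $\mathcal L(3,\epsilon)<\mathcal L(2,\epsilon)$.*

When $\epsilon=\log2$, the respondent tells the truth with probability $2/3$. At this or any stronger level of protection, a richer answer cannot improve on yes or no.

**Remark 1.** The optimal design depends on $U$ only through $\kappa$, so it need not be complete. Requiring completeness does not change the infimum. With probability $\rho$, ask instead whether $U\le S'$ coordinatewise, where $S'$ is standard normal. These questions determine any finite signed measure of $U$, so the mixed design is complete. On the remaining questions, divide the last term of (4) by $1-\rho$, and use $\bar\kappa_v$ on the new ones. This replaces $J^2$ by $J^2/(1-\rho)$.

## 4 Asymptotic theory and efficient inference

The optimal question depends on the unknown data law. We therefore consider *sequential surveys* of independent, identically distributed units, in which the design for each unit is chosen from $\mathcal Q(k,\epsilon)$ using all earlier observations. We observe $(R,V,RU,Z)$. Respondents follow the protocol, so $\lambda=1-1/\omega_0$ and $P_v$ is the law of $U$ given $V=v$ and $R=0$.

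**Assumption 2.** The variable $V$ ranges over a finite product set, $Y$ takes at least two values, and $U\in[0,1]^d$. For each cell $c=(r,v)$, the joint density $f_c(u)$ of $(R,V,U)$ satisfies $f_c\ge1/K_0$ and $\|f_c\|_{C^\alpha}\le K_0$.

Let $\mathcal F$ be the class of such vectors $f=(f_c)$, with $\alpha$ and $K_0$ known. Call $f$ *interior* if both inequalities are strict. We take $K_0$ large enough that the uniform law is interior. Put

$$
\sigma_*^2(f)=\sigma^2_{\rm full}+\mathcal L(2,\epsilon).
$$

### 4.1 A three-wave estimator

We have $\theta(f)=\int\Psi\{f(u)\}\,du$, where

$$
\Psi(f)=\sum_{x_o}f_{+++}\sum_m\frac{f_{0m+}}{f_{0++}}\,\frac{\sum_y yf_{1my}}{f_{1m+}}.
$$

The subscripts here are $(t,m,y)$ at the given $x_o$, after summing over $r$, and a plus denotes summation. The function $\Psi$ is smooth on the positive orthant. Differentiation gives $\partial_{(r,v)}\Psi\{f(u)\}=\kappa(v,u)$.

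Let $\Pi_l$ be the $L^2$ projection onto piecewise polynomials of degree less than $\alpha$ on dyadic cubes of side $2^{-l}$, and put $\Pi_{-1}=0$. Rescaling a fixed finite basis gives an orthonormal basis $\{\phi_{lj}\}_j$ of the range of $\Pi_l-\Pi_{l-1}$. It has $O(2^{ld})$ elements and satisfies $\sum_j|\phi_{lj}|\le A_l=C2^{ld/2}$.

A *pilot of resolution* $N=2^{\bar ld}$ uses $n_0=\lceil n/\log n\rceil$ units. For unit $i$, draw $l_i$ uniformly from $\{0,\ldots,\bar l\}$, and form $\Phi_i=\sum_j\xi_{ij}\phi_{l_ij}$ with independent random signs. Ask, using (3), whether $\Phi_i(U_i)$ exceeds a threshold uniform on $[-A_{l_i},A_{l_i}]$. The pilot returns

$$
\hat f_c=\frac{\bar l+1}{n_0}\sum_i1\{(R_i,V_i)=c\}\,A_{l_i}(2B_i^*-1)\,\Phi_i .
$$

The three waves use disjoint units.

1. Run a pilot with $N\asymp n^{d/(2\alpha+2d)}$. Choose $g\in\mathcal F$ that minimizes the supremum distance to its output, up to $1/n$.

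2. Run a pilot with $N\asymp\sqrt n/\log^3n$, with output $\hat f$. Define
$$
\tilde\kappa=\nabla\Psi(g)+\tfrac12\nabla^2\Psi(g)(\hat f-g).
$$
Its $(r,v)$ component does not depend on $r$, so we write it as $\tilde\kappa(v,u)$.

3. For the remaining units, use the threshold design computed from the function $\tilde\kappa$ and the law $g$. Let $\tilde\nu$ be the corresponding version of (4).

The estimator is

$$
\hat\theta=\theta(g)-\int\tilde\kappa^\top g+\frac1{n-2n_0}\sum_{i\in\text{wave 3}}\{R_i\tilde\kappa(V_i,U_i)+(1-R_i)\tilde\nu_i\}.
$$

### 4.2 Efficiency

**Theorem 3.** *Suppose Assumption 2 holds with $\alpha>d/2$, and fix $\epsilon\in(0,\infty]$.*

*(i) The function $\sigma_*^2$ is continuous on $\mathcal F$ in supremum norm, and*

$$
\sup_{f\in\mathcal F}\big|nE_f\{\hat\theta-\theta(f)\}^2-\sigma_*^2(f)\big|\to0.
$$

*For each $f$, $\sqrt n\{\hat\theta-\theta(f)\}$ converges in distribution to $N\{0,\sigma_*^2(f)\}$.*

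*(ii) Suppose $k=2$ or $\epsilon\le\log2$. For every interior $f$, every $\rho>0$, and every sequence of sequential surveys in $\mathcal Q(k,\epsilon)$ with estimators $\tilde\theta$,*

$$
\liminf_{n\to\infty}\ \sup_{f'\in\mathcal F,\ \|f'-f\|_\infty\le\rho}nE_{f'}\{\tilde\theta-\theta(f')\}^2\ge\sigma_*^2(f).
$$

Letting $\rho\to0$ shows that, in the cases covered by (ii), $\sigma_*^2$ is the exact local minimax constant over surveys and estimators jointly. The next result shows that the smoothness threshold cannot be lowered.

**Theorem 4.** *Suppose Assumption 2 holds with $\alpha<d/2$, and fix $k$ and $\epsilon$, not both infinite. There is $c_1>0$ such that, for all large $n$, every sequential survey in $\mathcal Q(k,\epsilon)$ and every estimator satisfy*

$$
\sup_{f\in\mathcal F}E_f\{\tilde\theta-\theta(f)\}^2\ge c_1n^{-4\alpha/(2\alpha+d)}.
$$

## 5 Numerical illustration

Take $\epsilon=\infty$ and $F_v(s)=s^a$ on $[0,1]$. Then $J(F_v)=a^{-1}\mathrm{Beta}(1/2+1/a,\,3/2)$. The table gives the exact variance of the best $\nu$ under $P_v$, divided by $\operatorname{var}(F_v)$. Full disclosure of $U$ corresponds to the value one.

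| Yes/no design | $a=1$ | $a=2$ | $a\to\infty$ |
|---|---|---|---|
| Answer yes with probability $\kappa$ | $3$ | $4$ | $\sim a$ |
| Recorded uniform threshold | $2$ | $2.4$ | $\sim a/2$ |
| Optimal design | $3\pi^2/16\approx1.85$ | $2$ | $\pi^2/4\approx2.47$ |

As the law concentrates near one end of its range, the optimal ratio stays bounded and the other two diverge.

## 6 Discussion

A good auxiliary question asks about the influence function. It should therefore vary with the respondent's treatment, mediator and outcome. Only a vanishing fraction of respondents is needed to learn what to ask.

Several problems remain open. For $k\ge3$ and $\epsilon>\log2$, we have the form of the design but no closed form for its loss. We have not treated $\alpha=d/2$, or several effects jointly. For the weight $\omega_0-1$, Theorem 2 optimizes the variance criterion at a given law. An adaptive version would need a model for how respondents depart from the protocol.

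## Supplementary material

In Sections S1 and S2 we fix $v$ and suppress it. We write $Q_u$ for the law of $Z$ given $U=u$.

### S1 Proof of Theorem 1

**Lemma 1.** *Every design in $\mathcal Q(k,\epsilon)$ has a representation*

$$
Q_u(dz)=\{b+h_z(u)\}\mu(dz),\qquad0\le h_z(u)\le1,
$$

*where $\mu$ has total mass $\Lambda\le\min(k,1/b)$. For every $u$, $\int h_z(u)\mu(dz)=w:=1-b\Lambda$. If $k<\infty$, then $\Lambda\le kw$.*

*Proof.* The measures $Q_u$ have a finite common upper bound. If $\epsilon<\infty$, any $e^\epsilon Q_u$ is one. If $k<\infty$, the law of $S$ times counting measure is one. Their least upper bound $\bar Q$ therefore satisfies $e^{-\epsilon}\bar Q\le Q_u\le\bar Q$.

Since $e^{-\epsilon}=b/(1+b)$, the choice $\mu=\bar Q/(1+b)$ gives the representation. Integrating it gives $w=1-b\Lambda\ge0$.

For $k<\infty$, let $q_j(s,u)$ and $\bar q_j(s)$ be the densities of $Q_u$ and $\bar Q$ at answer $j$. For each $u$, almost everywhere,

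$$
q_j(s,u)+e^{-\epsilon}\sum_{i\ne j}\bar q_i(s)\le1.
$$

Take the essential supremum of this family, sum over $j$ and integrate over $S$. The result is $(1+b)\Lambda\{1+(k-1)e^{-\epsilon}\}\le k$. This says $(1+kb)\Lambda\le k$, which is $\Lambda\le kw$. ∎

We may assume that some $u$ satisfies the condition in the theorem. If $w\in\{0,\Lambda\}$, then $Q_u$ does not depend on $u$, and a constant $\nu'$ suffices. Assume $0<w<\Lambda$.

**Step 1: rearrangement.** Let $a$ be the nondecreasing rearrangement of $\nu$ under $\mu$, defined on $(0,\Lambda)$. Fix an eligible $u$. The image of $h_z(u)\mu(dz)$ under $\nu$ has a density in $[0,1]$ relative to the image of $\mu$. Composing this density with $a$ gives $h:(0,\Lambda)\to[0,1]$ with

$$
\int h=w,\qquad\int a(b+h)=\kappa(u),\qquad\int a^2(b+h)=E(\nu^2\mid u).
$$

Define

$$
H(\tau)=b\int_0^\Lambda a+\int_\tau^{\tau+w}a,\qquad0\le\tau\le\Lambda-w,
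$$

omitting the first term if $b=0$. This function does not depend on $u$. It is continuous and nondecreasing, with possibly infinite endpoint values.

Because $a$ is nondecreasing, $H(0)\le\kappa(u)\le H(\Lambda-w)$. Let $\tau$ be the least solution of $H(\tau)=\kappa(u)$. Draw $Z'$ from the density $b+1_{[\tau,\tau+w)}$ on $(0,\Lambda)$, and put $\nu'=a(Z')$. Then $\nu'$ has mean $\kappa(u)$.

**Step 2: variance.** Put $D=h-1_{[\tau,\tau+w)}$. Then $\int D=\int aD=0$. Also, $D$ is nonpositive inside the window and nonnegative outside it.

For $0<\tau<\Lambda-w$, the product $\{a-a(\tau)\}\{a-a(\tau+w)\}$ has the same sign pattern. Multiplying it by $D$ and integrating gives $\int a^2D\ge0$.

If $\tau=0$, then $\{a-a(w)\}D$ is nonnegative with integral zero. It vanishes almost everywhere, so $\int a^2D=0$. The other endpoint is symmetric. In every case $E(\nu'^2\mid u)\le E(\nu^2\mid u)$.

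**Step 3: brackets.** Write $Z'=S+Bw$, with $0\le S<w$ and $B$ an integer. For almost every $s$, the number $K(s)$ of points $s+jw$ in $(0,\Lambda)$ is $\lfloor\Lambda/w\rfloor$ or $\lceil\Lambda/w\rceil$. By Lemma 1 it is at most $k$.

The window contains exactly one of these points. Hence $S$ has density $1+bK(s)$, which does not depend on $u$. Given $S=s$, the answer follows (3) with $j^*=\#\{j\ge0:s+jw<\tau\}$.

Only indices $j\le K(s)-2$ can contribute to this count. For those, $s+jw<\tau$ is equivalent to $H(s+jw)<\kappa(u)$. Thus $Z'$ is a bracket design with cut points $H(s+jw)$. ∎

### S2 Proof of Theorem 2

Expectations are now under $P_v$ and the design. The function $L$ is concave and symmetric about $1/2$. Fubini's theorem gives

$$
J(F)=-\int_0^1F^{-1}(p)L'(p)\,dp+L(0)(\kappa_+-\kappa_-).\tag{5}
$$

**Lemma 2.** *There are bounded mean-zero functions $\chi_\delta(U)$, $0<\delta<1/2$, such that $E(\kappa\chi_\delta)\to J(F)$ as $\delta\to0$. If $k=2$ or $\epsilon\le\log2$, every design in $\mathcal Q(k,\epsilon)$ satisfies $E[\{E(\chi_\delta\mid Z)\}^2]\le1$.*

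*Proof.* Breaking ties by independent randomization, construct a uniform variable $W$ with $\kappa=F^{-1}(W)$. Let $\varphi_\delta$ be $-L'$ truncated to $[-1/\delta,1/\delta]$, and set

$$
\chi_\delta=E\Big[\varphi_\delta(W)+\frac{L(0)}\delta\big(1\{W>1-\delta\}-1\{W<\delta\}\big)\,\Big|\,U\Big].
$$

Antisymmetry gives mean zero. Dominated convergence and (5) give the stated limit.

For $h(U)\in[0,1]$, write

$$
p=Eh,\quad h^+=E(h\mid W>1-\delta),\quad h^-=E(h\mid W<\delta),\quad t=|h^+-h^-|\le1.
$$

Since $\varphi_\delta$ is nondecreasing and antisymmetric about $1/2$,

$$
|E\{\varphi_\delta(W)h\}|\le-\int_0^{\min(p,1-p)}\varphi_\delta\le L(p)-L(0).
$$

Therefore

$$
|E(\chi_\delta h)|\le L(p)-L(0)+tL(0)\le L(p).\tag{6}
$$

*The case $k=2$.* Condition on $S$. Write the probability of a yes as $q=q_-+\Delta h$, where $q_-=\inf_uq$ and $\Delta=\sup_uq-q_-$. If $\Delta=0$, the answer carries no information.

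Otherwise, privacy gives $q_-\ge b\Delta$ and $1-q_--\Delta\ge b\Delta$; these also hold when $b=0$. Hence $Eq\,(1-Eq)\ge\Delta^2L(p)^2$. By (6),

$$
E[\{E(\chi_\delta\mid Z)\}^2\mid S]=\frac{\Delta^2\{E(\chi_\delta h)\}^2}{Eq\,(1-Eq)}\le1.
$$

*The case $\epsilon\le\log2$.* Here $b\ge1$. We claim that

$$
\{L(p)-L(0)+tL(0)\}^2\le(b+p)(b-p+t),\qquad0\le t\le1.\tag{7}
$$

The left side is convex in $t$ and the right side is affine, so it suffices to check the endpoints. At $t=1$ there is equality. At $t=0$,

$$
\{L(p)-L(0)\}^2\le L(p)^2-L(0)^2=p(1-p)\le1-p^2\le b^2-p^2.
$$

Apply (6) and (7) to each $h_z$ of Lemma 1, using $t\le h^++h^-$. Each of $p_z$, $h_z^+$ and $h_z^-$ is an average of $h_z(u)$ over $u$, so each has $\mu$-integral $w$. Consequently

$$
E[\{E(\chi_\delta\mid Z)\}^2]=\int\frac{\{E(\chi_\delta h_z)\}^2}{b+p_z}\,d\mu\le\int(b-p_z+h_z^++h_z^-)\,d\mu=b\Lambda+w=1.\qquad∎
$$

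**Parts (i) and (ii).** Let $\nu$ solve (1) with finite variance. Lemma 2 and the Cauchy–Schwarz inequality give

$$
E(\kappa\chi_\delta)=E\{(\nu-\bar\kappa)E(\chi_\delta\mid Z)\}\le\operatorname{var}(\nu)^{1/2}.
$$

Letting $\delta\to0$ yields $E(\nu-\kappa)^2=\operatorname{var}(\nu)-\operatorname{var}(F)\ge J^2-\operatorname{var}(F)$.

For the threshold design,

$$
E(\nu^*\mid U)=\bar\kappa+\int_{\kappa_-}^{\kappa_+}\big[1\{\kappa>s\}-1+F(s)\big]ds=\kappa.
$$

Given $S$, the variable $B^*$ has mean $1-F(S)$ and variance $L\{F(S)\}^2$. Thus $\operatorname{var}(\nu^*)=J^2$, and the bound is attained. Multiply by $E(\lambda\mid V=v)$ and integrate over $v$.

For later use, $|B^*-1+F(S)|\le1+b$ also gives

$$
E|\nu^*-\bar\kappa|^3\le(1+b)J^2(\kappa_+-\kappa_-).\tag{8}
$$

**Part (iii).** Now $0<b<1$. Suppose $F$ has no endpoint atoms. For small $\zeta>0$,

$$
\kappa-\kappa_-=\int_{\kappa_-+\zeta}^{\kappa_+-\zeta}1\{\kappa>s\}\,ds+\int_0^\zeta j_t^*\,dt,\qquad j_t^*=1\{\kappa>\kappa_-+t\}+1\{\kappa>\kappa_+-t\}.
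$$

Estimate the first integrand by a yes/no question. Estimate $j_t^*$ by $1+(1+3b)(B-1)$ from the three-bracket question (3). This estimate is conditionally unbiased, and its variance satisfies

$$
0<\sigma_t^2\le(1+3b)\{2b+P(j_t^*\ne1)\}.
$$

As $t\to0$, the bound tends to $2b(1+3b)$. Since $b<1$, this is less than $4b(1+b)=4L(0)^2$. Choose $\zeta$ so that $\sigma_t<2L(0)$ for all $t\le\zeta$.

Sample a question from the two families with density proportional to its standard deviation. Center its estimate, divide by that density, and add $\bar\kappa$. As with (4), the result solves (1). Its standard deviation is

$$
\int_{\kappa_-+\zeta}^{\kappa_+-\zeta}L\{F(s)\}\,ds+\int_0^\zeta\sigma_t\,dt<J(F),
$$

because $L\ge L(0)$. Taking $\zeta$ to be the first suitable reciprocal integer makes the construction measurable in $v$. The improvement is strict on a set of positive probability, and $\mathcal L(2,\epsilon)$ is finite by Assumption 1. ∎

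### S3 Proof of Theorem 3

**Part (i).** All bounds are uniform over $\mathcal F$.

**Step 1: continuity.** For bounded $h(v,u)$, let $F_v^{f,h}$ be its law under the density proportional to $f_{(0,v)}$. Define

$$
\Sigma(f,h)=\operatorname{var}_f(h)+\sum_vP_f(R=0,V=v)\{J(F_v^{f,h})^2-\operatorname{var}(F_v^{f,h})\},
$$

so that $\sigma_*^2(f)=\Sigma\{f,\nabla\Psi(f)\}$.

Replacing $h$ by $h'$ moves each quantile by at most $\|h-h'\|_\infty$. By (5), it moves $J$ by at most $(1+2b)\|h-h'\|_\infty$.

Replacing $f$ by $g\in\mathcal F$ preserves the support. It multiplies each of $F$ and $1-F$, and hence $J$, by at most $1+C\|f-g\|_\infty$. The same holds with $f$ and $g$ exchanged. Thus

$$
|\Sigma(f,h)-\Sigma(g,h')|\le C(1+\|h\|_\infty+\|h'\|_\infty)^2(\|f-g\|_\infty+\|h-h'\|_\infty).\tag{9}
$$

This proves continuity of $\sigma_*^2$.

**Step 2: pilots.** The variable $A_{l_i}(2B_i^*-1)$ is conditionally unbiased for $\Phi_i(U_i)$. Averaging over signs and levels gives $E\hat f=\Pi_{\bar l}f$.

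Each coefficient at level $l$ is an average of independent terms bounded by $CA_l\log n$, and there are $O(n)$ coefficients. Hoeffding's inequality, a union bound and $\|f-\Pi_lf\|_\infty\le C2^{-l\alpha}$ give

$$
(E\|\hat f-f\|_\infty^6)^{1/6}\le C\big(N^{-\alpha/d}+Nn^{-1/2}\log^2n\big).\tag{10}
$$

For a fixed vector function $G$, independence of the signs gives

$$
\operatorname{var}\Big(\int\hat f^\top G\Big)\le\frac{C\log^2n}n\sum_{l\le\bar l}2^{ld}\|(\Pi_l-\Pi_{l-1})G\|_2^2.\tag{11}
$$

The projection in wave 1 at most doubles the error, up to $1/n$. So (10) and $\alpha>d/2$ imply

$$
(E\|g-f\|_\infty^6)^{1/6}\le Cn^{-\alpha/(2\alpha+2d)}\log^2n=o(n^{-1/6}).\tag{12}
$$

In wave 2, the right side of (10) tends to zero. Hence $E\|\tilde\kappa-\kappa\|_\infty^6\to0$.

**Step 3: bias.** Put $G=\nabla^2\Psi(g)(f-g)$. Its $C^\alpha$ norm is bounded because $f,g\in\mathcal F$. By Taylor's theorem, the bias of $\hat\theta$ given the first two waves is

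$$
\beta_n=\theta(g)+\int\tilde\kappa^\top(f-g)-\theta(f)=\frac12\int(\hat f-f)^\top G+O(\|f-g\|_\infty^3).
$$

Condition on wave 1. By orthogonality, the last integral has mean

$$
-\int(f-\Pi_{\bar l}f)^\top(G-\Pi_{\bar l}G)=O(N^{-2\alpha/d})=o(n^{-1/2}).
$$

Moreover, $\|(\Pi_l-\Pi_{l-1})G\|_2\le C\min(2^{-l\alpha},\|G\|_2)$. Each summand in (11) is therefore at most $C\|G\|_2^{2-d/\alpha}$. The conditional variance of the integral is at most

$$
Cn^{-1}(\log n)^3\,\|f-g\|_\infty^{2-d/\alpha}.
$$

Its expectation is $o(1/n)$, by (12) and $2-d/\alpha>0$. Using (12) also for the cubic term gives $E\beta_n^2=o(1/n)$.

**Step 4: variance.** Given the pilots, a wave 3 summand has variance

$$
\operatorname{var}_f(\tilde\kappa)+E_f\{(1-R)(\tilde\nu-\tilde\kappa)^2\}.
$$

With $g$ in place of $f$, this equals $\Sigma(g,\tilde\kappa)$ by the calculation in S2. The replacement changes it by at most $C\|f-g\|_\infty\|\tilde\kappa\|_\infty^2$. By (9), the conditional variance converges in mean to $\sigma_*^2(f)$. Since $n_0/n\to0$, the mean squared error statement follows.

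By (8) and the boundedness of $f/g$, the conditional third absolute moments of the summands are $O_p(1)$. Lyapunov's theorem, applied given the pilots, proves asymptotic normality.

**Part (ii).** We bound Fisher information uniformly over designs, an approach also used by Barnes, Han and Özgür (2020). Let

$$
\ell_0=R\kappa+(1-R)\bar\kappa_V-\theta,\qquad\ell=\ell_0+(1-R)J(F_V)\chi_{\delta,V}(U).
$$

The variance decomposition of $\kappa$ gives $\sigma_*^2=E\ell_0^2+E\{(1-R)J(F_V)^2\}$.

Write $O=(R,V,RU,Z)$. Since $\chi_{\delta,v}$ is centered under $P_v$, Lemma 2 shows that $\|E(\ell\mid O)\|_2\le\sigma_*$ for every permitted design. It also shows that $E(\kappa\ell)\to\sigma_*^2$ as $\delta\to0$.

Conditional expectation is an $L^2$ contraction. So, for any $\zeta>0$, we can replace $\ell$ by a smooth mean-zero approximation such that

$$
E(\kappa\ell)\ge\sigma_*^2-\zeta,\qquad\|E(\ell\mid O)\|_2\le\sigma_*+\zeta\quad\text{for every permitted design}.
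$$

For small $t_0$, the path $f_t=(1+t\ell)f$, $|t|\le t_0$, lies in the stated neighborhood. The derivative of $\theta(f_t)$ is continuous and equals $E(\kappa\ell)$ at zero.

The likelihood ratio of the survey is $\prod_i(1+tD_i)$, where $D_i=E_f(\ell\mid O_i)$ is computed under the design used for unit $i$. The terms $D_i/(1+tD_i)$ are martingale differences under $f_t$. Hence the Fisher information satisfies

$$
I_n(t)\le\frac{n(\sigma_*+\zeta)^2}{1-t_0\|\ell\|_\infty}.
$$

Let $\pi$ be a smooth prior on $[-t_0,t_0]$ that vanishes at the endpoints and has $\int\pi'^2/\pi<\infty$. The van Trees inequality (Gill and Levit, 1995) states that

$$
\int E_{f_t}\{\tilde\theta-\theta(f_t)\}^2\pi(t)\,dt\ge\frac{\{\int\partial_t\theta(f_t)\,\pi(t)\,dt\}^2}{\int I_n\pi+\int\pi'^2/\pi}.
$$

Multiply by $n$. Let $n\to\infty$, then $t_0\to0$, and finally $\zeta\to0$. ∎

### S4 Proof of Theorem 4

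The testing argument follows Acharya et al. (2022). Let $f^0$ be the uniform law. Choose a cell $c$ with $r=0$, $t=1$ and $y$ equal to the largest outcome value. At $f^0$,

$$
\partial_c^2\Psi=2\,\frac{f_{0m+}}{f_{0++}}\,\frac{(y-\gamma_0)(f_{1m+}-f_{+++})}{f_{1m+}^2}\ne0.
$$

Divide the cube into $N$ congruent subcubes. Place on subcube $j$ a copy $\psi_j$, dilated in its argument, of a fixed nonzero smooth bump with integral zero. Then $\|\psi_j\|_2^2\asymp1/N$.

For $\xi\in[-1,1]^N$, obtain $f^\xi$ by adding $\delta\sum_j\xi_j\psi_j$ to $f_c^0$, where $\delta=c_0N^{-\alpha/d}$. For small $c_0$, all these laws belong to $\mathcal F$. The linear term in the Taylor expansion of $\theta$ vanishes, because $f^0$ is constant. For large $N$ and all sign vectors $\xi$,

$$
|\theta(f^\xi)-\theta(f^0)|\ge\delta^2/C.\tag{13}
$$

Consider two members of $\mathcal F$ that differ only in cell $c$, by a function $D$. With $q_z=b+h_z$ from Lemma 1, the Kullback–Leibler divergence of one observation is at most its chi-squared divergence, and hence at most

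$$
K_0\int\frac{(\int Dq_z\,du)^2}{\int q_z\,du}\,\mu(dz).\tag{14}
$$

We have $\int q_z^2\le(1+b)\int q_z$ and $\Lambda\le\min(k,1/b)$. The Cauchy–Schwarz inequality bounds (14) by $C\|D\|_2^2$. Bessel's inequality bounds its sum over $D=2\delta\psi_j$, $j\le N$, by $C\delta^2/N$.

Let $P_\xi^i$ be the law of the first $i$ observations, and let $\xi^{(j)}$ be $\xi$ with sign $j$ reversed. The chain rule gives

$$
\sum_j\mathrm{KL}(P_\xi^i\,\|\,P_{\xi^{(j)}}^i)\le Cn\delta^2/N.
$$

Give $\xi$ the uniform prior on sign vectors, and let $\bar\xi$ be its posterior mean after $i$ observations. With $I$ denoting mutual information, Pinsker's inequality and convexity give

$$
E\bar\xi_j^2\le2I(\xi_j;O_1,\ldots,O_i)\le E_\xi\,\mathrm{KL}(P_\xi^i\,\|\,P_{\xi^{(j)}}^i).
$$

Thus $E\sum_j\bar\xi_j^2\le Cn\delta^2/N$.

Under the mixture law $\bar P$, the next observation is conditionally generated by $f^{\bar\xi}$. Moreover, $\|f^{\bar\xi}-f^0\|_2^2\le C\delta^2N^{-1}\sum_j\bar\xi_j^2$. Another application of (14) and the chain rule yields

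$$
\mathrm{KL}(\bar P\,\|\,P_0^n)\le C(n\delta^2/N)^2.
$$

Take $N$ to be a $d$th power of order $n^{d/(2\alpha+d)}$, with a sufficiently large constant. The total variation distance between $\bar P$ and $P_0^n$ is then at most $1/2$.

Consider the test that rejects $f^0$ when $|\tilde\theta-\theta(f^0)|$ exceeds half the separation in (13). One of its two error probabilities is at least $1/4$. The maximum mean squared error is therefore at least $\delta^4/C$, which has order $n^{-4\alpha/(2\alpha+d)}$. ∎
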